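# Sample Complexity Limits of Model-Free Policy Gradient Methods for Stochastic LQR via Bellman Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free natural policy gradient and Gauss–Newton methods for the linear quadratic regulator take their updates from a regression derived from the Bellman equation. This paper asks how few independent Gaussian transitions any method built on this regression can use. A regression row loses one relative sign of its transition, and we quantify the cost of that loss. Consider $n$ states, $m\le n$ inputs, identity weights and noise covariance, excitation variance $s$, and bounded system and Riccati matrices. Then
$$\mathcal O\Big(n+\frac{nm}{s\epsilon}+\frac{n\ln 2m}{s^2\epsilon}\Big)$$
rows give an $\epsilon$-optimal gain, through an estimator that we do not claim is computationally efficient. For large $n$ and small $\epsilon$, this is optimal up to the logarithm, which is itself necessary when $m\ge n/2$. The last term disappears if the transitions are used directly. We also construct plants, at fixed excitation, for which a small fixed relative accuracy with probability $1-1/n$ takes $\mathcal O(\ln n)$ transitions but order $n$ rows.

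## 1. Introduction

The linear quadratic regulator (LQR) is the standard test case for the sample complexity of policy gradient methods. With exact gradients, the natural policy gradient (NPG) and the Gauss–Newton method (GNM) converge from every stabilizing gain [Fazel et al. (2018)]. For an unknown system, the matrices in their updates have to be estimated.

One approach identifies the system first. Its excess cost is quadratic in the identification error [Mania et al. (2019)], and lower bounds of order $\epsilon^{-1}$ are known for all learning algorithms [Tu and Recht (2019); Lee et al. (2023)]. Another approach estimates the required matrices from the Bellman equation [Krauth et al. (2019); Zhou and Lu (2023); Ju et al. (2025)]. Song et al. (2025) reuse one set of Gaussian transitions at every iteration, treat the Bellman equation as an errors-in-variables regression, and report a sample complexity of $\mathcal O(\epsilon^{-1})$. They do not determine how much a better regression procedure could gain.

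The closest comparisons of the two approaches do not settle this question. Tu and Recht (2019) prove that particular model-free algorithms lose factors of the dimension. Sun et al. (2019) obtain an algorithm-independent separation for factored Markov decision processes by restricting how the learner accesses the state. We borrow that idea, with a different restriction: the learner sees the rows of the Bellman regression and may process them in any way.

In this work, we first show that the rows are equivalent to transitions whose next states have been multiplied by random signs. With identity weights, identity noise covariance and isotropic excitation, we then prove three results.

- For bounded plants and fixed $m$, $s$ and $\epsilon$, a number of rows linear in $n$ suffices for NPG and GNM, although the regression has about $n^2/2$ unknowns (Theorems 1 and 2). This is a statistical guarantee, with no bound on running time.
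- For large $n$ and small $\epsilon$, every method based on the rows needs order $n/(s^2\epsilon)$ samples, with an additional factor $\ln 2m$ when $m\ge n/2$ (Theorem 3). Identification has no such term.
- On a structured family, at confidence $1-1/n$, the rows require exponentially more samples than the transitions (Theorem 4).

To our knowledge, these are the first estimator-independent bounds that separate this regression from the data used to build it.

The sign model is a matrix version of symmetric mixed linear regression. For scalar responses, its slow rate at low signal-to-noise ratio is known [Chen et al. (2014); Kwon et al. (2021)]. We use the product error measure of Eldar and Mendelson (2014), uniform median-of-means bounds as in Depersin (2020), and second-moment arguments as in Banks et al. (2018). The matrix problem additionally requires control of all singular-value scales at once, which is the source of the logarithm.

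### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Singular values $\sigma_i$ are decreasing and padded with zeros. Then $\|M\|_{(r)}:=(\sum_{i\le r}\sigma_i(M)^2)^{1/2}$ is a unitarily invariant norm. The vector $vecv(v)$ lists the products $v_iv_j$ with $i\le j$. The symbols $c,c_0,c_1,\dots$ are positive absolute constants, and $\lesssim$ hides such a constant.

## 2. Problem Setting and Preliminaries

Consider
$$x_+=Ax+Bu+w,\qquad w\sim\mathcal N(0,\Sigma_w),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and unknown $\Theta:=[A\;B]$. For a stabilizing gain $K$, let $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$, where $Q,R\succ0$. Define
$$P_K=Q_K+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top,$$
$$E_K:=(R+B^\top P_KB)K+B^\top P_KA.$$
The average cost is $C(K)=\mathrm{Tr}(Q_K\Sigma_K)$, and it is infinite for nonstabilizing gains. Its minimizer $K^*$ satisfies $E_{K^*}=0$ and $P_{K^*}\preceq P_K$. We call $K$ $\epsilon$-optimal if $C(K)-C(K^*)\le\epsilon$.

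As in Song et al. (2025), the data are $N$ independent transitions $(x,u,x_+)$, with independent $x\sim\mathcal N(0,\Sigma_x)$ and $u\sim\mathcal N(0,\Sigma_u)$. All three covariances are known and positive definite. From Section 5 onward we use the following normalization.

**Assumption 1.** $1\le m\le n$, $Q=\Sigma_w=I_n$, $R=I_m$, $\Sigma_x=sI_n$ and $\Sigma_u=sI_m$, where $s>0$.

For stabilizing $K,K'$ and $\Delta=K'-K$, the cost difference identity of Fazel et al. (2018) reads
$$C(K')-C(K)=\mathrm{Tr}\big[\Sigma_{K'}\big(2\Delta^\top E_K+\Delta^\top(R+B^\top P_KB)\Delta\big)\big].$$
Under Assumption 1, taking either gain equal to $K^*$ gives
$$\|K-K^*\|_F^2\le C(K)-C(K^*)\le\|\Sigma_{K^*}\|\,\|E_K\|_F^2.\tag{1}$$

### 2.1 Policy Gradient Methods with Exact Updates

The NPG and GNM updates are, respectively,
$$K_{i+1}=K_i-2\eta E_{K_i},\qquad K_{i+1}=K_i-2\eta(R+B^\top P_{K_i}B)^{-1}E_{K_i}.\tag{2}$$
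Let $K_0$ be stabilizing. Take $0<\eta\le1/(2\|R+B^\top P_{K_0}B\|)$ for NPG and $0<\eta\le1/2$ for GNM. Then the iterates remain stabilizing and $C(K_i)-C(K^*)$ decays geometrically [Fazel et al. (2018); Song et al. (2025), Theorems 1 and 2].

## 3. From Transitions to Bellman Regression Rows

For a gain $K$, Song et al. (2025) turn each transition into the row
$$\hat\Gamma_K=\begin{bmatrix}2x\otimes(u-Kx)\\ vecv(u)-vecv(Kx)\\ vecv(x)+W-vecv(x_+)\end{bmatrix},\qquad c_K=x^\top Q_Kx,\tag{3}$$
where $W=\mathbb E\,vecv(w)$. The Bellman equation states that $\mathbb E[\hat\Gamma_K\mid x,u]^\top\xi_K=c_K$, where $\xi_K$ stacks $B^\top P_KA$, $B^\top P_KB$ and $P_K$.

A *Bellman regression method* is any measurable, possibly randomized rule that accesses the data only through (3). It may form the rows for any number of adaptively chosen gains, and it may know the class of plants. The definition covers the least-squares, primal–dual and multi-epoch schemes of Song et al. (2025). It also covers least-squares policy iteration on the same data.

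**Lemma 1.** Almost surely, the row (3) for any one gain determines
$$\begin{bmatrix}x\\u\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}^\top\quad\text{and}\quad x_+x_+^\top.$$
Conversely, these two matrices determine the row for every gain.

*Proof.* Almost surely $x\ne0$ and $u\ne Kx$. The first block of $\hat\Gamma_K$ then gives the line through $x$, and $c_K$ gives the length of $x$. For either choice of sign, the first block gives $u-Kx$ with that same sign. The last block now gives $x_+x_+^\top$. For the converse, every entry of (3) is affine in the two matrices. ∎

Introduce the whitened variables
$$z=\begin{bmatrix}\Sigma_x^{-1/2}x\\ \Sigma_u^{-1/2}u\end{bmatrix},\qquad y=\Sigma_w^{-1/2}x_+,\qquad F=\Sigma_w^{-1/2}\big[A\Sigma_x^{1/2}\;\;B\Sigma_u^{1/2}\big].$$
Then $y=Fz+g$ with independent standard Gaussian $z$ and $g$. By Lemma 1, a Bellman regression method can use any function of $(zz^\top,yy^\top)$. It can also be simulated from observations
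$$(z,\varsigma y),\qquad \varsigma\text{ an independent uniform sign for each sample}.\tag{4}$$

## 4. Estimation from the Rows

The rows cannot distinguish $F$ from $-F$. These two plants have the same $\xi_K$ and the same cost, so it suffices to estimate $F$ up to sign. For a candidate $G$ and a test matrix $T$, both in $\mathbb R^{n\times(n+m)}$, define
$$\psi(G,T):=(y^\top Tz)^2-\|Tz\|^2-(z^\top G^\top Tz)^2.$$
This residual is computable from a row and has mean zero at $G=\pm F$. For $\delta\in(0,1)$, put
$$d_\delta:=n+m+\ln\tfrac1\delta,\qquad \tau_r:=\sqrt{c_0rd_\delta/N},\qquad \bar r:=\lfloor N/(c_0d_\delta)\rfloor,$$
$$\mathcal T_r:=\{T:\operatorname{rank}T\le2r,\ \|T\|_F=1\}.$$

> **Algorithm 1: Multi-rank residual fitting**
>
> 1. For each $r=1,\dots,\bar r$, split the rows into $b_r=\lceil c_1rd_\delta\rceil$ blocks of size $\lfloor N/b_r\rfloor$. Let $\mathrm{med}_r(G,T)$ be the median of the block averages of $\psi(G,T)$.
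> 2. Return as $\hat F$ any $G$ such that
> $$|\mathrm{med}_r(G,T)|\le\tfrac{\tau_r}{60}\big(1+\|G\|_{(r)}\big)\quad\text{for all }r\le\bar r,\ T\in\mathcal T_r.$$
> Return $0$ if there is none.

The constraints are semialgebraic, so the choice can be made measurable. We do not know a polynomial-time implementation.

### 4.1 Estimation Error

**Theorem 1.** For suitable $c_0,c_1$ and every $F$, with probability at least $1-\delta$,
$$\|\hat F-F\|_{(r)}\,\|\hat F+F\|_{(r)}\le\tau_r\big(1+\|F\|_{(r)}\big)\qquad\text{for all }1\le r\le\bar r.$$

Appendix A.1 contains the proof. For $F\ne0$ and $\bar r\ge n$, the case $r=n$ gives
$$\min_\pm\|\hat F\pm F\|_F^2\lesssim\frac{nd_\delta}{N}\Big(1+\frac1{\|F\|_F^2}\Big).\tag{5}$$

**Remark 1.** The last factor in (5) reflects a loss of information at every plant. Given $z$, let $\mu=Fz$. The score of (4) with respect to $\mu$ is $y\tanh(\mu^\top y)-\mu$. Its variance along a unit vector $e$ is at most $1$, the information in $y$ itself. If $\|\mu\|\le1$, it is also at most $\mathbb E[(e^\top y)^2(\mu^\top y)^2\mid z]\le10\|\mu\|^2$. Moreover, $\mathbb E[\|Fz\|^2\|Dz\|^2]\le3\|F\|_F^2\|D\|_F^2$ for every direction $D$. Hence a row carries at most a fraction $\min\{1,30\|F\|_F^2\}$ of the Fisher information of its transition.

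Finite information also excludes errors $o(N^{-1/2})$ for $\xi_K$, uniformly near a plant where $\xi_K$ has a nonzero derivative. The rate $\mathcal O(\epsilon^{-1})$ stated for the *unsquared* estimation error in Song et al. (2025, Theorem 5) therefore cannot hold uniformly. We do not use that theorem.

## 5. Convergence of NPG and GNM with Estimated Updates

Under Assumption 1, $F=\sqrt s\,\Theta$. Set $\hat\Theta=\hat F/\sqrt s$ and run (2) with all blocks, including those in the step size, computed from $\hat\Theta$. One dataset serves all iterations. For $\lambda\ge2$, let
$$\mathcal P_\lambda:=\{\Theta\text{ stabilizable}:\ \|\Theta\|\le\lambda,\ P_{K^*}\preceq\lambda I\}.$$

**Theorem 2.** Let Assumption 1 hold. There is a constant $c_\lambda$, depending only on $\lambda$, with the following property. Suppose $\Theta\in\mathcal P_\lambda$, $\epsilon\in(0,1]$ and
$$N\ge c_\lambda\Big(n+\ln\frac1\delta\Big)\Big(1+\frac m{s\epsilon}+\frac{\ln2m}{s^2\epsilon}\Big).\tag{6}$$
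Then, with probability at least $1-\delta$:

1. $\hat\Theta$ is stabilizable, and its optimal gain $\hat K$ is $\epsilon$-optimal for $\Theta$.
2. From every stabilizing $K_0$ with $P_{K_0}\preceq\lambda I$, the estimated NPG and GNM iterates converge geometrically to $\hat K$.

If $\hat\Theta$ is instead the least-squares estimate from the transitions, the same conclusions hold without the last term in (6).

The proof is in Appendix A.2. The final statement is the familiar certainty-equivalence guarantee, included for comparison.

## 6. Lower Bounds

The next result concerns plants with $\|\Theta\|\le1/2$. They all belong to $\mathcal P_2$, and $K_0=0$ satisfies $P_{K_0}\preceq\frac43I$.

**Theorem 3.** Let Assumption 1 hold. There are absolute constants $c,\epsilon_0,n_0>0$ such that the following is true for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. Suppose a rule returns an $\epsilon$-optimal gain with probability at least $2/3$ for every plant with $\|\Theta\|\le1/2$.

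1. Even with full access to the transitions, $N\ge cn\big(1+\frac m{s\epsilon}\big)$.
2. For a Bellman regression method, also $N\ge\frac{cn}{s^2\epsilon}$.
3. For a Bellman regression method and $m\ge n/2$, also $N\ge\frac{cn\ln2m}{s^2\epsilon}$.

Appendix A.4 gives the proof. Part 1 is a standard type of bound, and parts 2 and 3 are specific to the rows.

In the range of Theorem 3, the minimax sample complexities over $\mathcal P_\lambda$ at confidence $2/3$ are therefore as follows, up to factors depending on $\lambda$.

| Data | Sample complexity |
|---|---|
| Transitions | $n+\frac{nm}{s\epsilon}$ |
| Rows, $s\ge\frac{\ln 2m}{m}$ | $n+\frac{nm}{s\epsilon}$ |
| Rows, $m=1$ | $n+\frac n{s\epsilon}+\frac n{s^2\epsilon}$ |
| Rows, $m\ge n/2$ | $n+\frac{n^2}{s\epsilon}+\frac{n\ln n}{s^2\epsilon}$ |

In the remaining cases, our bounds differ by at most a factor of order $\ln2m$.

## 7. An Example with an Exponential Gap

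At fixed excitation, the table shows no loss in order over the whole class. On a structured family, the loss can still be exponential. Take $m=1$, $s=1/20$ and
$$A=2vv^\top,\qquad B=v,\qquad \|v\|=1,\quad v_1=n^{-1/2}.\tag{7}$$
The only possibly nonzero eigenvalue of $A_K$ is $2+Kv$. Thus $K_0=-2\sqrt n\,e_1^\top$ is a known stabilizing gain for the whole family. The goal is relative accuracy:
$$C(K)\le(1+\epsilon)C(K^*).\tag{8}$$

**Theorem 4.** Let Assumption 1 hold. There are absolute constants $c,c_2,\epsilon_1>0$ such that, for every fixed $\epsilon\in(0,\epsilon_1]$ and all sufficiently large $n$, the following holds on the family (7).

1. From $N\ge c_2(\epsilon^{-1}+\ln n)$ transitions, the gain
$$K=-2\,\frac{\sum_ku^{(k)}x_+^{(k)\top}}{\sum_k(u^{(k)})^2}$$
satisfies (8) with probability at least $1-1/n$.
2. Every Bellman regression method with $N\le cn$ violates (8) with probability greater than $n^{-1/2}$ for some $v$.
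3. Some Bellman regression method satisfies (8) with probability at least $1-1/n$ whenever $N\ge c_2n$.

The proof is in Appendix A.5. The gain in part 1 adds up contributions that point along $v$ on average. In the rows, each contribution has its own unknown sign.

## 8. Conclusion

We bounded from both sides the sample complexity of Bellman regression for LQR with independent Gaussian transitions and normalized weights. Over bounded plants, the rows match identification in order when $s\ge\ln(2m)/m$. Under weak excitation they incur a term of order $s^{-2}$, and on a structured family they can be exponentially worse at high confidence. No change of regression procedure removes these losses. Open questions are the exact logarithmic factor for intermediate $m$, a polynomial-time estimator attaining (6), and a constant-confidence version of Theorem 4.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

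For a candidate $G$, write
$$D_\pm=G\pm F,\qquad \omega_r=\|D_-\|_{(r)}\|D_+\|_{(r)},\qquad q_D=z^\top D^\top Tz.$$
We use the Gaussian identity
$$\mathbb E[(z^\top Xz)(z^\top Yz)]=\mathrm{Tr}X\,\mathrm{Tr}Y+\mathrm{Tr}(XY)+\mathrm{Tr}(XY^\top).\tag{A.1}$$
The following lemma shows that the test matrices detect $\omega_r$.

**Lemma 2.** $\Omega_r:=\sup_{T\in\mathcal T_r}|\mathbb E\,q_{D_-}q_{D_+}|\ge\omega_r/10$.

*Proof.* For vectors $\alpha,\beta$ in a Euclidean space, a unit bisector $b$ of the smaller angle between their lines satisfies
$$|\langle\alpha,b\rangle|\ge\frac{\|\alpha\|}{\sqrt2},\qquad|\langle\beta,b\rangle|\ge\frac{\|\beta\|}{\sqrt2},\qquad\langle\alpha,b\rangle\langle\beta,b\rangle\langle\alpha,\beta\rangle\ge0.$$
Let $a$ bisect the top left singular vectors of $D_-$ and $D_+$. Put $\alpha=D_-^\top a$ and $\beta=D_+^\top a$, and let $b$ bisect these. For $T=ab^\top$, (A.1) gives
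$$|\mathbb E\,q_{D_-}q_{D_+}|=|\alpha^\top\beta+2(\alpha^\top b)(\beta^\top b)|\ge\|\alpha\|\|\beta\|\ge\omega_1/2.$$
Hence $\omega_1\le2\Omega_r$.

Next choose $T_\pm$ of rank at most $r$ and unit Frobenius norm with $\langle T_\pm,D_\pm\rangle=\|D_\pm\|_{(r)}$. The projections of $D_\pm$ onto $\operatorname{span}(T_-,T_+)$ have norms at least $\|D_\pm\|_{(r)}$. Their bisector $T\in\mathcal T_r$ satisfies $|\langle T,D_-\rangle\langle T,D_+\rangle|\ge\omega_r/2$. The last two terms of (A.1) total at most $2\omega_1$ in absolute value. Therefore $\omega_r\le2\Omega_r+4\omega_1\le10\Omega_r$. ∎

*Mean and variance.* Substituting $y=Fz+g$ gives
$$\psi(G,T)=\big[2q_F\,g^\top Tz+(g^\top Tz)^2-\|Tz\|^2\big]-q_{D_-}q_{D_+}.$$
The bracket has mean zero and second moment $4\mathbb E[q_F^2\|Tz\|^2]+2\mathbb E\|Tz\|^4$.

For $T\in\mathcal T_r$, we have $|\langle D,T\rangle|\le\sqrt2\|D\|_{(r)}$ and $\|D^\top T\|_F\le\|D\|$. Thus $\mathbb Eq_D^2\le4\|D\|_{(r)}^2$. By Gaussian hypercontractivity, the $L^4$ norm of a quadratic polynomial is at most three times its $L^2$ norm. Cauchy–Schwarz now yields
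$$\sqrt{\operatorname{Var}\psi(G,T)}\lesssim1+\|F\|_{(r)}+\omega_r.\tag{A.2}$$

*Uniform deviation.* Fix $r\le\bar r$ and let $\ell=\lfloor N/b_r\rfloor$. For a block average $\bar\psi$, Chebyshev's inequality bounds by $1/8$ the probability of
$$(\bar\psi-\mathbb E\psi)^2>8\operatorname{Var}(\psi)/\ell.\tag{A.3}$$
Factor $T=UV^\top$, with $2r$ columns in each factor. Then $\psi$ depends on $(G,T)$ only through $(U,V,G^\top U)$. So (A.3) is a single polynomial inequality of degree at most $16$ in the data and at most $6r(n+m)$ parameters.

A family defined by one polynomial inequality of bounded degree with $k$ parameters has VC dimension $\mathcal O(k)$ [Goldberg and Jerrum (1995)]. For VC dimension $k$, order $k+\ln(1/\delta')$ independent observations put all empirical frequencies within $1/4$ of their probabilities, except with probability $\delta'$ [Devroye et al. (1996), Chapters 12–13].

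Take $\delta'=2^{-r}\delta$ and $c_1$ large. With probability at least $1-\delta$, for all $r\le\bar r$, all $G$ and all $T\in\mathcal T_r$, fewer than half of the blocks satisfy (A.3). Taking $c_0$ large relative to $c_1$, (A.2) gives
$$|\mathrm{med}_r(G,T)+\mathbb E\,q_{D_-}q_{D_+}|\le\tfrac{\tau_r}{60}\big(1+\|F\|_{(r)}+\omega_r\big).\tag{A.4}$$

*Conclusion.* On this event, $G=F$ is feasible. For any $G$, the inequalities $\|D_\pm\|_{(r)}\ge\|G\|_{(r)}-\|F\|_{(r)}$ imply
$$\|G\|_{(r)}\le\|F\|_{(r)}+\sqrt{\omega_r}\le\|F\|_{(r)}+1+\omega_r.$$
For feasible $G$, (A.4) and Lemma 2 therefore give
$$\omega_r\le\tfrac{\tau_r}2\big(1+\|F\|_{(r)}+\omega_r\big).$$
Since $\tau_r\le1$, rearranging proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $H(P)=\Theta^\top P\Theta$ and $\hat H(P)=\hat\Theta^\top P\hat\Theta$. Hats denote quantities for the plant $\hat\Theta$.

**Lemma 3.** Let $\Theta\in\mathcal P_\lambda$ and $\zeta\le1/(4\lambda)$. Suppose that $\|\hat H(P)-H(P)\|_{(m)}\le\zeta\|P\|$ for all symmetric $P$. Then every stabilizing $K$ with $P_K\preceq\lambda I$ also stabilizes $\hat\Theta$, and $C(\hat K)-C(K^*)\le c'_\lambda\zeta^2$, where $c'_\lambda$ depends only on $\lambda$.

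*Proof.* Put $J=[I;K]$, so that $Q_K=J^\top J$. If $\zeta\|P_K\|\le1/2$, then
$$\hat A_K^\top P_K\hat A_K\preceq A_K^\top P_KA_K+\tfrac12Q_K=P_K-\tfrac12Q_K.$$
Hence $K$ stabilizes $\hat\Theta$ and $\hat P_K\preceq2P_K$. The same argument applies with the plants exchanged.

Applying it to $K^*$ gives $\hat P:=\hat P_{\hat K}\preceq2\lambda I$. Applying it in the other direction to $\hat K$ shows that $\hat K$ stabilizes $\Theta$, with $P:=P_{\hat K}\preceq4\lambda I$. From now on $J=[I;\hat K]$, and $\|J\|^2\le2\lambda$.

Whenever $P_K\preceq\mu I$, we have $A_K^\top P_KA_K\preceq(1-1/\mu)P_K$, and so $\sum_{t\ge0}\|A_K^t\|^2\le\mu^2$. In particular, $\|\Sigma_{K^*}\|\le\lambda^2$.

Let $\Delta=\hat H(\hat P)-H(\hat P)$, so that $\|\Delta\|_{(m)}\le2\lambda\zeta$. Subtracting the two Lyapunov equations gives
$$\hat P-P=A_{\hat K}^\top(\hat P-P)A_{\hat K}+J^\top\Delta J.$$
Thus $\|\hat P-P\|_{(m)}\le64\lambda^4\zeta$. Optimality of $\hat K$ for $\hat\Theta$ means $[0\;I](I+\hat H(\hat P))J=0$. Therefore
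$$E_{\hat K}=-[0\;I]\big(\Delta+H(\hat P-P)\big)J.$$
This matrix has $m$ rows, so $\|E_{\hat K}\|_F\le\sqrt{2\lambda}\,(2\lambda+64\lambda^6)\zeta$. Now apply (1). ∎

Work on the event of Theorem 1, with $D_\pm=\hat F\pm F$. We have
$$s\big(\hat H(P)-H(P)\big)=\tfrac12\big(D_-^\top PD_++D_+^\top PD_-\big).$$
Horn's inequality states that $\|XY\|_{(m)}^2\le\sum_{i\le m}\sigma_i(X)^2\sigma_i(Y)^2$ [Horn and Johnson (1991), Section 3.3]. We may therefore take
$$\zeta^2=s^{-2}\sum_{i\le m}\sigma_i(D_-)^2\sigma_i(D_+)^2.\tag{A.5}$$

Condition (6) ensures $\bar r\ge1$. With $r=\min\{i,\bar r\}$, use $\sigma_i(D)^2\le\|D\|_{(r)}^2/r$ and $\|F\|_{(r)}^2\le s\lambda^2r$. Theorem 1 gives
$$\sigma_i(D_-)^2\sigma_i(D_+)^2\le\frac{2c_0d_\delta}N\Big(\frac1i+\frac1{\bar r}+s\lambda^2\Big).$$
For large $c_\lambda$, (6) also gives $m/\bar r\le2c_0md_\delta/N\le s$. Summing over $i$,
$$\zeta^2\lesssim\frac{d_\delta}N\Big(\frac{\ln2m}{s^2}+\frac{\lambda^2m}s\Big).$$
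Increasing $c_\lambda$ ensures $\zeta\le1/(4\lambda)$ and $c'_\lambda\zeta^2\le\epsilon$. Lemma 3 proves part 1 and shows that $K_0$ stabilizes $\hat\Theta$. Section 2.1 and (1), applied to $\hat\Theta$, prove part 2.

For least squares, standard Gaussian matrix bounds give $\|D_-\|^2\lesssim d_\delta/N$ with probability $1-\delta$, once $N/d_\delta$ exceeds an absolute constant [Vershynin (2018), Chapter 4]. The first two terms of (6) ensure this and give $d_\delta/N\le s$. Then $\|D_+\|^2\lesssim s\lambda^2$, and (A.5) gives $\zeta^2\lesssim\lambda^2md_\delta/(Ns)$. The rest is unchanged. ∎

### A.3 Two Auxiliary Lemmas

Let $\mathbb E_0$ denote expectation over $N$ observations (4) when $F=0$, including any randomness of the method. The likelihood ratio of $F$ against $0$ is
$$L_F=\prod_{k=1}^Ne^{-\|Fz_k\|^2/2}\cosh(y_k^\top Fz_k).$$

**Lemma 4.** With $X=F^\top F'$, we have $\Phi:=\mathbb E_0[L_FL_{F'}]=(\mathbb E\cosh z^\top Xz)^N$. If $\|X\|\le1/4$, then
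$$\Phi\le\exp\Big(N\big[\tfrac12(\mathrm{Tr}X)^2+2\|X\|_F^2\big]\Big).$$

*Proof.* Integrating over $y$ gives the identity. Diagonalize the symmetric part of $X$ and use $-\frac12\ln(1-2t)\le t+2t^2$ for $|t|\le1/4$. This gives $\mathbb Ee^{\pm z^\top Xz}\le e^{\pm\mathrm{Tr}X+2\|X\|_F^2}$. Finally, $\cosh t\le e^{t^2/2}$. ∎

A *frame* is a matrix with orthonormal columns.

**Lemma 5.** Let $V,V'$ be independent uniform $p\times r$ frames, with $r\le p/2$. For every fixed $T$ and $0\le a\le p/16$,
$$\mathbb Ee^{\langle T,V\rangle}\le e^{2\|T\|_F^2/p},\qquad\mathbb Ee^{a\|V^\top V'\|_F^2}\le e^{8ar^2/p}.$$

*Proof.* Obtain $V$ by Gram–Schmidt from a standard Gaussian matrix $\Xi$. Then $\mathbb E[\Xi\mid V]=VM$, where $M$ is diagonal and $M_{ii}^2=(\mathbb E\chi_{p-i+1})^2\ge p/4$. Jensen's inequality applied to $\langle TM^{-1},\Xi\rangle$ proves the first bound.

For the second, write $e^{a\|O\|_F^2}=\mathbb E_Ye^{\sqrt{2a}\langle Y,O\rangle}$ with $Y$ a standard Gaussian $r\times r$ matrix. Applying the first bound given $(Y,V')$ yields
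$$\mathbb E e^{a\|V^\top V'\|_F^2}\le\mathbb Ee^{4a\|Y\|_F^2/p}=(1-8a/p)^{-r^2/2}\le e^{8ar^2/p}.\qquad∎$$

### A.4 Proof of Theorem 3

Let $p=\lfloor n/2\rfloor$. Write $x^a$ for the first $p$ state coordinates and $x^b$ for the next $p$. All plants in this proof have the form
$$x_+^b=A_0x^a+B_0u+w^b,$$
with the other coordinates of $x_+$ equal to noise. The Riccati solution differs from $I$ only in its $x^a$ diagonal block. Hence
$$K^*x=-(I+B_0^\top B_0)^{-1}B_0^\top A_0x^a.\tag{A.6}$$

**Part 1.** Let $q=\min\{m,p\}\ge m/3$, and let $B_0$ be $\frac14I_q$ padded with zeros. Draw the first $q$ rows of $A_0$ with independent $\mathcal N(0,\gamma^2)$ entries, where $\gamma^2=10^5\epsilon/(pq)$. Set its other rows to zero.

For small $\epsilon_0$, Markov's inequality gives $\|A_0\|_F\le1/4$, and thus $\|\Theta\|\le1/2$, with probability at least $0.9$. The rule therefore succeeds with probability at least $0.6$ under this prior. By (A.6), the nonzero block of $K^*$ is $-4/17$ times that of $A_0$. By (1), success yields an estimate with $\|\hat A_0-A_0\|_F^2\le19\epsilon$.

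Given all transitions, the random rows of $A_0$ are independent Gaussian vectors with covariance $(\gamma^{-2}I+S)^{-1}$, where $S=\sum_kx_k^ax_k^{a\top}$. If $N\le p/2$, at least $p/2$ eigenvalues of $S$ vanish. If $Ns\gamma^2\le1/20$, then $\mathrm{Tr}S\le p/(2\gamma^2)$ with probability at least $0.9$. In that event, at least $p/2$ eigenvalues are at most $\gamma^{-2}$.

In either event, the posterior has $k\ge pq/2$ principal directions of variance at least $\gamma^2/2$. Anderson's inequality says that a ball has the largest Gaussian measure when centered at the mean. The conditional probability of success is thus at most
$$\mathbb P(\chi_k^2\le38\epsilon/\gamma^2)\le\mathbb P(\chi_k^2\le k/1000)\le(e/1000)^{k/2}<0.06.$$
The total success probability is at most $0.16$, a contradiction. Hence $N>p/2$ and $N>1/(20s\gamma^2)$, which proves part 1.

**Parts 2 and 3.** For $s\ge1$ they follow from part 1, so let $s<1$.

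*The prior.* For part 2, set $r=1$ and $U_2=e_1\in\mathbb R^m$. For part 3, set $r=\lfloor\sqrt p\rfloor$ and let $U_2$ be a uniform frame with $r$ columns in the first $p$ input coordinates. In both cases, draw uniform $p\times r$ frames $V,U_1$, with all frames independent. Define
$$h_r=\sum_{i\le r}\frac1i,\qquad\theta^4=\frac{36s^2\epsilon}{h_r},\qquad\Lambda=\theta\operatorname{diag}(i^{-1/4})_{i\le r},$$
$$A_0=\frac{V\Lambda U_1^\top}{\sqrt{2s}},\qquad B_0=\frac{V\Lambda U_2^\top}{\sqrt{2s}}.$$
Up to zero padding, $F=V\Lambda U^\top$, where $U=[U_1;U_2]/\sqrt2$ is a frame. For $\epsilon\le1/576$, we have $\|\Theta\|^2=\theta^2/s\le1/4$ and $\|F\|^2\le1/4$.

We show that the success probability is at most $e^{-p/256}$ whenever
$$N\theta^4\le10^{-4}p.\tag{A.7}$$
This proves both parts, since $h_1=1$ and $h_{\lfloor\sqrt p\rfloor}\ge\frac12\ln p$.

*One gain rarely serves two plants.* Primes denote an independent draw from the prior. By (A.6), the nonzero block of $K^*$ is $-U_2MU_1^\top$, where
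$$M=\Lambda^2(2sI+\Lambda^2)^{-1},\qquad\|M\|_F^2\ge\frac{\theta^4h_r}{9s^2}=4\epsilon.$$
If one gain is $\epsilon$-optimal for both plants, (1) gives $\|K^*-K^{*\prime}\|_F^2\le4\epsilon$. This implies the event
$$\mathcal A=\big\{\langle K^*,K^{*\prime}\rangle\ge\|M\|_F^2/2\big\}.$$
Given everything except $U_1$, the inner product has the form $\langle T,U_1\rangle$ with $\|T\|_F\le\|M\|_F^2$. Lemma 5 and Chernoff's bound give $\mathbb P(\mathcal A)\le e^{-p/32}$.

*The likelihood overlap.* Let $O=V^\top V'$ and $\bar O=U^\top U'$. For $X=F^\top F'$,
$$\|X\|_F\le\theta^2\|O\|_F,\qquad\mathrm{Tr}X=\theta^2\sum_{i,j}(ij)^{-1/4}O_{ij}\bar O_{ij}.$$
In part 2, $(\mathrm{Tr}X)^2\le\theta^4\|O\|_F^2$.

For part 3, consider any matrix $Y$ with $\|Y\|\le1$. Its squared row norms $a_i$ lie in $[0,1]$, so their partial sums $t_i$ satisfy $t_i\le i$. Therefore
$$\sum_i\frac{a_i}{\sqrt i}\le\sum_i\int_{t_{i-1}}^{t_i}\frac{dt}{\sqrt t}=2\|Y\|_F.$$
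The same holds for columns. Since $(ij)^{-1/4}\le\frac12(i^{-1/2}+j^{-1/2})$, we obtain $\sum_{i,j}(ij)^{-1/4}Y_{ij}^2\le2\|Y\|_F$. Cauchy–Schwarz then gives
$$(\mathrm{Tr}X)^2\le4\theta^4\|O\|_F\|\bar O\|_F.$$
This bound contains no factor $h_r$, whereas $\|K^*\|_F^2$ is of order $\theta^4h_r/s^2$.

Set $Z=\|O\|_F^2$ in part 2, and $Z=\|O\|_F^2+\|U_1^\top U_1'\|_F^2+\|U_2^\top U_2'\|_F^2$ in part 3. Lemma 4 gives $\Phi\le e^{3N\theta^4Z}$ in both cases. Independence, Lemma 5, $r^2\le p$ and (A.7) give
$$\mathbb E\Phi^2\le e^{144N\theta^4}\le e^{p/64}.$$

*Conclusion.* The success probability under the prior is
$$\pi=\mathbb E_0\,\mathbb E_F\big[L_F\mathbf 1\{\text{the output is }\epsilon\text{-optimal for }F\}\big].$$
Two applications of Cauchy–Schwarz yield
$$\pi^2\le\mathbb E[\Phi\mathbf 1_{\mathcal A}]\le\big(\mathbb E\Phi^2\;\mathbb P(\mathcal A)\big)^{1/2}\le e^{-p/128}.$$
For large $n_0$, this contradicts $\pi\ge2/3$. ∎

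### A.5 Proof of Theorem 4

Every gain satisfies $C(K)\ge n+\|K\|^2$. The gain $-2v^\top$ has $A_K=0$ and $P_K=I+4vv^\top$. Hence $n\le C(K^*)\le n+4$, and the family lies in $\mathcal P_5$.

**Part 1.** Write the stated gain as $K=-2(v+e)^\top$. Given the inputs,
$$e\sim\mathcal N\Big(0,\ \frac{I+4s\,vv^\top}{\sum_k(u^{(k)})^2}\Big).$$
Except with probability $e^{-N/16}$, the denominator is at least $sN/2$, and the covariance is then at most $48I/N$. Gaussian tail bounds give
$$|e^\top v|\le\tfrac14,\qquad\|e\|^2\le96n/N,$$
outside an event of total probability at most $3\exp(-N/1536)+\exp(-n/8)$.

Put $\mu=-2e^\top v$. Since $A_K=-2ve^\top$,
$$\Sigma_K=I+\frac{4\|e\|^2}{1-\mu^2}vv^\top,\qquad Kv=\mu-2.$$
For $|\mu|\le1/2$, it follows that
$$C(K)=n+\|K\|^2+\frac{4\|e\|^2}{1-\mu^2}\big(1+(\mu-2)^2\big)\le n+8+47\|e\|^2.$$
Taking $c_2$ large and $n\ge16/\epsilon$ sufficiently large proves part 1.

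**Part 2.** Draw $v,v'$ independently and uniformly from the family, and write $t=v^\top v'=n^{-1}+h$. The variable $h$ is symmetric, and Lemma 5 gives $\mathbb Ee^{c_3nh^2}\le2$ for some $c_3$.

Here $X=F^\top F'=st\,[2v;1][2v';1]^\top$. The two possibly nonzero eigenvalues of its symmetric part are $\frac{st}2(1+4t\pm5)$. Lemma 4 gives $\Phi(t)=\phi(t)^N$, where
$$\phi(t)=\frac12\sum_{\varsigma=\pm1}\Big[\big(1-\varsigma st(4t+6)\big)\big(1-\varsigma st(4t-4)\big)\Big]^{-1/2}.$$
For $s=1/20$, this function is positive and smooth on $[-1,1]$, with $\phi(0)=1$ and $\phi'(0)=0$. Thus $\ln\phi(t)=\kappa t^2+\mathcal O(|t|^3)$ uniformly, for an absolute constant $\kappa$. For $N\le n$ and $t_\pm=n^{-1}\pm h$, it follows that
$$\Phi(t_\pm)\lesssim e^{c_4Nh^2},\qquad|\Phi(t_+)-\Phi(t_-)|\lesssim N\big(n^{-3/2}+|h|^3\big)e^{c_4Nh^2}.$$
The second bound uses $|t_+^2-t_-^2|=4|h|/n\lesssim n^{-3/2}+|h|^3$.

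If $N\le cn$ with $c$ small, then $\mathbb E[|h|^je^{c_4Nh^2}]\lesssim n^{-j/2}$ for $0\le j\le4$. By symmetry of $h$,
$$\mathbb E[t\Phi(t)]=\frac{\mathbb E\Phi}n+\frac12\mathbb E\big[h\big(\Phi(t_+)-\Phi(t_-)\big)\big]\lesssim\frac1n+\frac N{n^2}\lesssim\frac1n.$$

Let $K$ be the output of a Bellman regression method. Put $k=K/\|K\|$, with $k=0$ if $K=0$. Averaging over the prior and the data,
$$|\mathbb E[kv]|=\big|\mathbb E_0\big[k\,\mathbb E_v(vL_F)\big]\big|\le\big(\mathbb E_0\|\mathbb E_v(vL_F)\|^2\big)^{1/2}=\big(\mathbb E[t\Phi(t)]\big)^{1/2}\le\frac{c_5}{\sqrt n}.\tag{A.8}$$

If (8) holds, stability forces $Kv<-1$. For $\epsilon\le1$ and $n\ge8/\epsilon$, the cost bounds above also force $\|K\|^2\le2\epsilon n$. So $kv\le-(2\epsilon n)^{-1/2}$ on success, while $kv\le1$ always.

Suppose the failure probability were at most $n^{-1/2}\le1/2$ for every $v$. Then
$$\mathbb E[kv]\le-\frac1{\sqrt n}\Big(\frac1{2\sqrt{2\epsilon}}-1\Big),$$
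which contradicts (A.8) when $\epsilon_1$ is small.

**Part 3.** Apply part 1 of Theorem 2 with $\lambda=5$, additive accuracy $1$ and $\delta=1/n$. It requires $\mathcal O(n)$ rows, and $1\le\epsilon C(K^*)$ for $n\ge1/\epsilon$. ∎
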